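# Worst-Case Efficiency of Modal SARIMA Estimators with Skewed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Modal SARIMA models are fitted by maximizing a two-piece likelihood whose skewness $\gamma$ is estimated from the data. They can improve on Gaussian least squares when that likelihood is correct, and we ask how much can be lost when it is wrong. The innovations are independent and identically distributed, with a bounded density and a finite variance; neither symmetry nor unimodality is assumed. Our bounds hold at every Kullback–Leibler optimal parameter value. They compare the asymptotic variances of the estimated dynamic coefficients when this value is unique and nondegenerate and standard identifiability and moment conditions hold.

For the Skewed Laplace likelihood, we show that the fit identifies the widest uniform distribution lying below the innovation law in the convex order. If the density is continuous at the fitted mode, it follows that the efficiency relative to least squares is at least $(\gamma+\gamma^{-1})^2/12\ge 1/3$, and that outer-product standard errors are too small by at most a factor of two. Both bounds are sharp. Among the kernels $\exp(-|z|^\kappa/\kappa)$ with $1\le\kappa\le2$, the efficiency is bounded away from zero if and only if $\kappa\le3/2$. In particular, the Skew-Normal likelihood has no such bound, even for unimodal innovations. The Skewed Student-$t$ likelihood has one when its degrees of freedom are estimated and their optimal value exceeds two.

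## 1 Introduction

A non-Gaussian likelihood is often adopted in time series analysis because it promises more precise estimates than least squares. Galarza, Mercado Londoño and Lachos (2026) introduced the Modal SARIMA model, whose innovations belong to the skewed (SKD) family of Fernández and Steel (1998). In simulations with the correct member of the family, they found relative efficiencies of 1.2 to 2.6 under asymmetry or heavy tails. They also found that a wrong member distorts the standard errors. This raises a question that simulation cannot settle: *how poor can the modal estimator be when the innovations come from an arbitrary distribution?*

Questions of this kind go back to Hodges and Lehmann (1956). They showed that the efficiency of the sign test relative to the $t$-test, which is that of the median relative to the mean, is at least $1/3$ if the density is largest at the median. Without such a condition it can be zero. Bounds free of shape conditions are known for rank methods (Hodges and Lehmann, 1956; Chernoff and Savage, 1958; Hallin, 1994) and for composite quantile regression (Zou and Yuan, 2008), and Feng et al. (2024) estimate the best convex loss. These procedures combine many quantile levels or estimate a whole function. For two-piece likelihoods in regression, Bera et al. (2016) and Rossell and Rubio (2018) study asymptotic normality under misspecification, and the latter evaluate the variance for four error distributions. We are not aware of a worst-case result for these estimators.

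This paper makes three contributions. First, we study the Skewed Laplace estimator, which is a quantile estimator at a single estimated level. Estimating that level makes the shape condition of Hodges and Lehmann unnecessary: the constant $1/3$ holds for asymmetric and multimodal densities alike, and it improves with the fitted asymmetry. Second, we locate the point at which a guarantee of this kind is lost. Between the Laplace exponent 1 and the normal exponent 2 the threshold is $3/2$, and beyond it we find the exact order of the worst loss as the fitted asymmetry grows. Third, we obtain a guarantee for the Student-$t$ member with estimated degrees of freedom above two. All three results concern Kullback–Leibler optimal parameter values, for innovations with a bounded density and a finite variance. The first also requires continuity of the density at the fitted mode.

Section 2 describes the SKD family under misspecification. Section 3 gives the limit distribution of the estimator and the conditions that it requires. Section 4 contains the bounds, and Section 5 concludes. All propositions are proved in Appendix A.

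## 2 The SKD Family under Misspecification

We write the SKD density in terms of its mode $\mu$, a right scale $a>0$ and a left scale $b>0$:

$$
f_\eta(x)=\frac{2}{a+b}\,g(z),\qquad z=\frac{(x-\mu)_+}{a}+\frac{(\mu-x)_+}{b},\qquad g(z)=g(0)e^{-\rho(z)},\tag{1}
$$

where $g$ is a symmetric density. The skewness parameter is $\gamma=(a/b)^{1/2}$, and the mass below the mode is $p=b/(a+b)=1/(1+\gamma^2)$.

The **power kernels** have $\rho(z)=z^\kappa/\kappa$ for a fixed $\kappa\in[1,2]$, and $\eta=(\mu,a,b)$. They include the **Skewed Laplace** (SL) member, $\kappa=1$, and the two-piece **Skew-Normal** (SN) member, $\kappa=2$.

The **Skewed Student-$t$** (St) member has $\rho(z)=\frac{\nu+1}{2}\log(1+z^2)$, the usual factor $\sqrt\nu$ being absorbed in the scales. Here $\eta=(\mu,a,b,\nu)$, and $\nu$ ranges over $(2,\infty)$ or over $(2,\bar\nu]$ for some upper bound $\bar\nu$.

The true innovations need not follow (1). Throughout, we assume that

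**(A1)** the $\epsilon_t$ are independent and identically distributed, with a bounded density $f$, distribution function $F$, mean $m$ and variance $v<\infty$.

**Definition 1 (Pseudo-true value).** A pseudo-true value is a global minimizer $\eta$ of $M(\eta)=-\mathrm E\log f_\eta(\epsilon_t)$. For the SL member we also require $f$ to be continuous at the fitted mode $\mu$. A pseudo-true value is *regular* if it is the only minimizer and $M(\eta')-M(\eta)\ge c_0\|\eta'-\eta\|^2$ for some $c_0>0$ and all admissible $\eta'$ near $\eta$.

Regularity is the usual kind of condition in quasi-likelihood theory (White, 1982). It is needed for Proposition 1, but not for the inequalities of Section 4.

At a pseudo-true value, let $\psi(e)=-\partial\log f_\eta(\mu+e)/\partial e$, and define

$$
H=\int f(\mu+e)\,d\psi(e),\qquad J=\mathrm E\,\psi(\epsilon_t-\mu)^2,\qquad \mathcal E=\frac{vH^2}{J},\qquad \mathcal R=\frac HJ.\tag{2}
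$$

Thus $H=(a^{-1}+b^{-1})f(\mu)$ for the SL member, and $H=\mathrm E\,\psi'(\epsilon_t-\mu)$ otherwise. We call $\mathcal E$ the *efficiency* and $\mathcal R$ the *information ratio*. Both are invariant under affine transformations of the innovations, and $\mathcal R=1$ when the model is correct.

For the power kernels the scales can be eliminated, as is well known (Kotz et al., 2002; Arellano-Valle et al., 2005). Put $r=\kappa+1$ and

$$
A_+(x)=\mathrm E(\epsilon_t-x)_+^\kappa,\qquad A_-(x)=\mathrm E(x-\epsilon_t)_+^\kappa,\qquad \Psi=A_+^{1/r}+A_-^{1/r}.
$$

Up to a constant, $M=\log(a+b)+\{A_+(\mu)a^{-\kappa}+A_-(\mu)b^{-\kappa}\}/\kappa$. Its infimum over the scales is $(r/\kappa)\log\Psi(\mu)$ plus a constant. When both $A_\pm(\mu)$ are positive, this is attained at

$$
a/b=\{A_+(\mu)/A_-(\mu)\}^{1/r},\qquad (a+b)^\kappa=\Psi(\mu)^r.\tag{3}
$$

The minimizers of $M$ therefore correspond to the global minimizers of $\Psi$ at which $A_\pm>0$. One exists whenever $f$ is continuous on $\mathbb R$. Indeed, $\Psi$ tends to infinity in both directions, and it decreases on entering the support from a finite endpoint, where $f$ vanishes. Since $M$ has a positive definite Hessian in $(\log a,\log b)$, a pseudo-true value is regular if $\mu$ is the only minimizer of $\Psi$ and $\Psi''(\mu)>0$.

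## 3 Maximum Likelihood Estimation under Misspecification

Let $w_t$ be the differenced series, and suppose that it is the causal stationary solution of

$$
\alpha(B)w_t=c+\beta(B)\epsilon_t,\qquad \alpha(B)=\phi(B)\Phi(B^s),\qquad\beta(B)=\theta(B)\Theta(B^s).
$$

Let $\xi$ collect the regular and seasonal coefficients, with true value $\xi_0$, and put $\pi_\xi=\alpha/\beta$. The residual computed from the infinite past at $(\xi,c)$ equals $\epsilon_t+W_t(\xi)-\mu$, where

$$
W_t(\xi)=\{\pi_\xi(B)-\pi_{\xi_0}(B)\}(w_t-\mathrm Ew_t),\qquad \mu=m+c/\beta(1)-\pi_\xi(1)\,\mathrm Ew_t.
$$

We may therefore use $\vartheta=(\xi,\eta)$ as the parameter. The variable $W_t(\xi)$ has mean zero and depends only on the past $\mathcal F_{t-1}$. Put $Z_t=\nabla W_t(\xi_0)$ and $\Gamma=\mathrm{var}(Z_t)/v$.

The estimator maximizes the conditional SKD likelihood of $n$ residuals, with the unobserved starting values set to zero. We assume that

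**(A2)** the maximization is over a compact parameter set on which $\alpha$ and $\beta$ have no zeros in the closed unit disc and $\pi_\xi\ne\pi_{\xi_0}$ for $\xi\neq\xi_0$, and $\Gamma$ is nonsingular.

**Proposition 1 (Limit distribution).** *Let (A1) and (A2) hold, and let $\eta$ be a regular pseudo-true value. Suppose that the parameter set contains all admissible points near $(\xi_0,\eta)$ and, for a power kernel, that $\mathrm E|\epsilon_t|^{2\kappa}<\infty$. Then $\hat\eta\to\eta$ in probability and*

$$
\sqrt n\,(\hat\xi-\xi_0)\ \xrightarrow{d}\ N(0,\ \mathcal E^{-1}\Gamma^{-1}).
$$

Least squares has limit covariance $\Gamma^{-1}$ (Brockwell and Davis, 1991, Section 8.8). Hence $\mathcal E$ is the relative efficiency for every dynamic coefficient, whatever the orders and the seasonal period.

The ratio $\mathcal R$ governs the model-based standard errors. Because $\mathrm EZ_t=0$, the expected outer product of the scores and the Hessian of the expected negative log-likelihood are block diagonal in $(\xi,\eta)$. Their $\xi$-blocks per observation are $vJ\Gamma$ and $vH\Gamma$. The standard errors obtained from them equal the correct ones multiplied by $\mathcal R$ and by $\mathcal R^{1/2}$, respectively.

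For a correctly specified SN model, (2) gives $\mathcal E=1+(1-2/\pi)(\gamma-\gamma^{-1})^2$. This is 1.25 at $\gamma=1.5$ and 2.60 at $\gamma=2.5$. The corresponding simulated values of Galarza et al. (2026, Section 7.3) at $n=1000$ are 1.22–1.29 and 2.19–2.60.

## 4 Efficiency Bounds

### 4.1 The Skewed Laplace Member

With $\gamma$ fixed, the SL estimator is a quantile estimator at level $p$, and its efficiency is arbitrarily small when $f$ has a deep trough at that quantile. The next result shows that a free $\gamma$ never selects such a point. We write $U\le_{\rm cx}\epsilon_t$ if $\mathrm Eh(U)\le \mathrm Eh(\epsilon_t)$ for every convex function $h$.

**Proposition 2 (The inscribed uniform distribution).** *Under (A1), let $(\mu,a,b)$ be a pseudo-true value of the SL member and put $L=2(a+b)$. Let $U_\ell$ be uniform on $[m-\ell/2,\,m+\ell/2]$. Then:*

*(a) $U_\ell\le_{\rm cx}\epsilon_t$ if and only if $\ell\le L$;*

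*(b) $\mu$ is a $p$-th quantile of both $\epsilon_t$ and $U_L$, and*

$$
f(\mu)\ \ge\ \frac1L\ \ge\ \frac1{\sqrt{12v}};\tag{4}
$$

*(c) if $f$ is log-concave, then $f(\mu)\ge\frac12\sup f$.*

This has a direct meaning for forecasting, since $f(\mu)$ is the true conditional density at the limiting one-step modal forecast. The peak of the fitted density is $2/L$, so the true density at the forecast is at least half of what the fitted model reports. Moreover, the uniform distribution shows that $1/\sqrt{12v}$ is the most that even the true mode can guarantee in terms of the variance. The mode itself cannot in general be recovered by minimizing an expected loss (Heinrich, 2014; Dearborn and Frongillo, 2020), but the SL fit retains this property of it.

**Proposition 3 (Sharp bounds).** *Under (A1), every pseudo-true value of the SL member satisfies*

$$
\mathcal E\ \ge\ \frac{(\gamma+\gamma^{-1})^2}{12}\ \ge\ \frac13,\qquad\qquad \mathcal R\ \ge\ \frac12.
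$$

*For each $\gamma>0$ there is a sequence of densities satisfying (A1), each with a regular pseudo-true value of skewness $\gamma$, along which $\mathcal E\to(\gamma+\gamma^{-1})^2/12$ and $\mathcal R\to1/2$.*

The efficiency bound depends only on a parameter that is estimated anyway. It equals 0.70 at $\gamma=2.5$. If $\max(\gamma,\gamma^{-1})\ge\sqrt2+\sqrt3\approx3.15$, it is at least one, and least squares cannot be the more efficient estimator.

By the second bound, doubling the outer-product standard errors of the dynamic coefficients is asymptotically conservative under the conditions of Proposition 1. Without doubling, a nominal 95% interval has limiting coverage at least $P\{|N(0,1)|\le0.98\}\approx0.67$.

### 4.2 Power Kernels and the Skew-Normal Member

With $\gamma=1$ fixed, the SN estimator is least squares and has efficiency one. Freeing $\gamma$, which creates a guarantee for the SL member, removes the guarantee here.

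**Proposition 4 (The threshold $3/2$).** *Let $1<\kappa\le2$ and write $\bar\gamma=\max(\gamma,\gamma^{-1})$.*

*(a) Under (A1), every pseudo-true value satisfies*

$$
\mathcal E\ge\tfrac1{16}\min\{1,\ \bar\gamma^{\,6-4\kappa}\},\qquad\mathcal R\ge\tfrac25\,\bar\gamma^{\,2-2\kappa}.
$$

*(b) Let $f$ be proportional to $2^{\kappa(\kappa+1)}$ on $(-2,0)$, to $R^\kappa$ on $[0,1]$ and to $1$ on $(1,R)$, and zero elsewhere. For large $R$ this density is unimodal and has a regular pseudo-true value. As $R\to\infty$,*

$$
\gamma^2\asymp R,\qquad \mathcal E\asymp\gamma^{6-4\kappa},\qquad \mathcal R\asymp\gamma^{2-2\kappa}.
$$

Here $\asymp$ means that the ratio of the two sides stays between positive constants that depend only on $\kappa$.

Together, Propositions 3 and 4 classify the power kernels. The efficiency is bounded away from zero if and only if $\kappa\le3/2$, and the information ratio is bounded away from zero if and only if $\kappa=1$. For the SN member the worst efficiency is of exact order $\bar\gamma^{-2}$, so a severe loss requires a large fitted asymmetry.

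The mechanism in (b) is that a long right tail drives $\gamma$ up and moves the fitted mode onto a thin left shoulder. The few observations below the fitted mode then receive very large weights.

### 4.3 The Skewed Student-$t$ Member

The St likelihood can respond to a long tail by lowering $\nu$. The optimality condition for $\nu$ turns out to exclude the failure just described.

**Proposition 5 (Estimated degrees of freedom).** *Under (A1), every pseudo-true value of the St member satisfies $\mathcal R\ge1/16$ and $\mathcal E\ge1/256$. This includes the case $\nu=\bar\nu$.*

The constants are crude, but they do not depend on $f$, $\gamma$, $\nu$ or $\bar\nu$. In particular, Hessian-based standard errors are too small by at most a factor of four. This gives some theoretical support to the advice of Galarza et al. (2026) to use the St member when the distribution is in doubt. The proposition does not cover densities for which the infimum of $M$ is approached only as $\nu\downarrow2$.

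**Table 1.** Worst cases over pseudo-true values under (A1).

| Fitted kernel | Infimum of $\mathcal E$ | Infimum of $\mathcal R$ |
|---|---|---|
| Skewed Laplace, $\kappa=1$ | $1/3$ | $1/2$ |
| Power, $1<\kappa\le3/2$ | at least $1/16$ | $0$ |
| Power, $3/2<\kappa\le2$, including Skew-Normal | $0$ | $0$ |
| Skewed Student-$t$, estimated $\nu>2$ | at least $1/256$ | at least $1/16$ |

## 5 Conclusion

Estimating the skewness of a two-piece likelihood changes its worst-case behaviour, in a direction that depends on the kernel. For the Skewed Laplace member it places the fitted mode at a point of high density, and the Hodges–Lehmann constant $1/3$ holds without a shape condition. For power kernels with $3/2<\kappa\le2$, including the Skew-Normal member, it permits an unbounded loss of efficiency. For the Student-$t$ member with estimated $\nu>2$, the loss is bounded.

These results are asymptotic, assume correctly specified dynamics, and concern the dynamic coefficients rather than the intercept. Rank methods have larger efficiency bounds, so we do not claim that any SKD estimator is minimax. We have not determined the best constants in Propositions 4 and 5, or the limit distribution when the pseudo-true value is not regular.

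## Appendix A: Proofs

**Proof of Proposition 1.** The argument follows the scheme of Pollard (1985). In this proof the pseudo-true value carries a star, $\vartheta_*=(\xi_0,\eta_*)$ and $\delta=\xi-\xi_0$. We have $H>0$ by Propositions 3–5, whose proofs do not use the present result.

*Consistency.* Let $l_t(\vartheta)=-\log f_\eta\{\epsilon_t+W_t(\xi)\}$. By (A2), $W_t$ and its first two derivatives are uniformly bounded by a multiple of $V_t=1+\sum_{j\ge0}\lambda^j|w_{t-j}|$, for some $\lambda<1$. Hence $l_t$ is Lipschitz in $\vartheta$ with constant $CV_t^\kappa$, or $CV_t$ for the St member, and this constant is square integrable. By independence,

$$
\mathrm E\{l_t(\vartheta)\mid\mathcal F_{t-1}\}=M\{\mu-W_t(\xi),a,b,\nu\}\ge M(\eta_*),\tag{A.1}
$$

where $\nu$ is omitted for a power kernel. If $\mathrm El_t(\vartheta)=M(\eta_*)$, uniqueness of $\eta_*$ forces $W_t(\xi)$ to be constant, hence zero, and so $\vartheta=\vartheta_*$.

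The starting values change the residuals by a geometrically decaying amount, uniformly in $\vartheta$. Their total effect on the log-likelihood is therefore a partial sum of a series of continuous functions that converges uniformly, almost surely. This effect is bounded, and its oscillation on shrinking neighbourhoods of $\vartheta_*$ tends to zero, so it can be ignored below. The uniform ergodic theorem now gives $\hat\vartheta\to\vartheta_*$.

*Conditional means.* The function $\partial_\mu M$ is locally Lipschitz and vanishes at $\eta_*$. Its almost everywhere derivative in $\mu$ is the expression $H$ of (2), evaluated at $\eta$. This is continuous at $\eta_*$, and bounded over $\mu\in\mathbb R$ when the other parameters stay in a compact set. For $1<\kappa<2$, these facts hold because $|e|^{\kappa-2}\in L^1+L^\infty$ and $f\in L^1\cap L^\infty$.

Expand (A.1) to second order in $W_t$, with the integral form of the remainder. Since $\mathrm E\nabla W_t(\xi)=0$, we have $\sum_tW_t(\xi)=o_P(n\|\delta\|)$ uniformly near $\xi_0$. Also $W_t=\delta'Z_t+O(\|\delta\|^2V_t)$. The ergodic theorem and dominated convergence give

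$$
\sum_t\mathrm E\{l_t(\vartheta)\mid\mathcal F_{t-1}\}=nM(\eta)+\tfrac n2\,vH\,\delta'\Gamma\delta+o_P(n\|\vartheta-\vartheta_*\|^2),\tag{A.2}
$$

uniformly on shrinking neighbourhoods of $\vartheta_*$.

*The martingale remainder.* Let $D_t(\vartheta)$ be $l_t(\vartheta)-l_t(\vartheta_*)-\nabla l_t(\vartheta_*)'(\vartheta-\vartheta_*)$ minus its conditional mean. Let $\omega(h)$ be the $L^2$ norm of the essential supremum of $\|\nabla l_t(\vartheta)-\nabla l_t(\vartheta_*)\|$ over the ball of radius $h$ about $\vartheta_*$. Almost surely $\epsilon_t\ne\mu_*$, and then $l_t$ is smooth near $\vartheta_*$. Dominated convergence gives $\omega(h)\to0$ as $h\to0$.

Fix $q>\dim\vartheta$, and let $\|\cdot\|_q$ be the $L^q$ norm for the uniform probability on the ball. Morrey's inequality bounds the supremum of a Lipschitz function that vanishes at the centre by $Ch$ times the $L^q$ norm of its gradient. Martingale differences $X_t$ with values in $L^q$, $2\le q<\infty$, satisfy $\mathrm E\|\sum X_t\|_q^2\le C_q\sum\mathrm E\|X_t\|_q^2$ (Pisier, 1975). Taking $X_t=\nabla D_t$ yields

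$$
\mathrm E\sup_{\|\vartheta-\vartheta_*\|\le h}\Big|\sum_tD_t(\vartheta)\Big|\le C\sqrt n\,h\,\omega(h).
$$

Apply this with $h=2^jn^{-1/2}$, divide by $4^{j}$, and sum over the $j\ge0$ needed to cover a shrinking neighbourhood. On that neighbourhood, $\sum_tD_t(\vartheta)=o_P(1+n\|\vartheta-\vartheta_*\|^2)$ uniformly.

*The limit.* Combining this with (A.2),

$$
\begin{aligned}
\sum_t\{l_t(\vartheta)-l_t(\vartheta_*)\}={}&n\{M(\eta)-M(\eta_*)\}+\tfrac n2vH\,\delta'\Gamma\delta+\sqrt n\,(\vartheta-\vartheta_*)'S_n\\
&+o_P(1+n\|\vartheta-\vartheta_*\|^2),
\end{aligned}
$$

where $S_n=O_P(1)$ is the normalized sum of the conditionally centred gradients. Its $\xi$-block is $S_n^\xi=n^{-1/2}\sum_t\psi(\epsilon_t-\mu_*)Z_t$, which converges to $N(0,vJ\Gamma)$ by the martingale central limit theorem.

The left side is at most $o_P(1)$ at $\hat\vartheta$, so regularity gives $\hat\vartheta-\vartheta_*=O_P(n^{-1/2})$. Now compare $\hat\vartheta$ with the point that has the same $\hat\eta$ and $\sqrt n\,\delta=-(vH\Gamma)^{-1}S_n^\xi$. Completing the square gives $\sqrt n(\hat\xi-\xi_0)=-(vH\Gamma)^{-1}S_n^\xi+o_P(1)$, which proves the claim. ∎

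**Proof of Proposition 2.** By (3), $\min\Psi=\Psi(\mu)=\sqrt{L/2}$. Let $A_\pm^\ell$ be the functions $A_\pm$ of $U_\ell$. On the support of $U_\ell$,

$$
A^\ell_\pm(x)=\frac{\{\ell/2\pm(m-x)\}^2}{2\ell},\qquad\text{so that}\qquad \sqrt{A_+^\ell(x)}+\sqrt{A_-^\ell(x)}=\sqrt{\ell/2}.\tag{A.3}
$$

For variables with equal means, $U_\ell\le_{\rm cx}\epsilon_t$ is equivalent to $A_-^\ell\le A_-$ everywhere (Shaked and Shanthikumar, 2007, Theorem 3.A.1). Since $A_+-A_-=m-x=A_+^\ell-A_-^\ell$, the differences $A_+-A_+^\ell$ and $A_--A_-^\ell$ are the same function $\Delta_\ell$.

For $|x-m|\le\ell/2$, (A.3) shows that $\Delta_\ell(x)$ has the sign of $\Psi(x)-\sqrt{\ell/2}$. For $|x-m|>\ell/2$, both quantities are nonnegative, because one of $A^\ell_\pm(x)$ vanishes and $\Psi(x)^2\ge|x-m|$. Thus $\Delta_\ell\ge0$ everywhere if and only if $\min\Psi\ge\sqrt{\ell/2}$. This proves (a).

For (b), positivity of $A_\pm(\mu)$ gives $|\mu-m|<\Psi(\mu)^2=L/2$. So $\mu$ is interior to the support of $U_L$, and the nonnegative function $\Delta_L$ vanishes there. Therefore

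$$
0=\Delta_L'(\mu)=F(\mu)-\frac{\mu-m+L/2}{L},\qquad 0\le\Delta_L''(\mu)=f(\mu)-\frac1L.
$$

By (3) and (A.3), $p=\sqrt{A_-(\mu)}/\Psi(\mu)=(\mu-m+L/2)/L$, which gives the statement about quantiles. Part (a), applied to the function $(x-m)^2$, gives $L^2/12\le v$ and completes (4).

For (c), log-concavity makes $(1-F)/f$ nonincreasing and $F/f$ nondecreasing inside the support. At any point $x$ there,

$$
A_+(x)=\int_x^\infty(1-F)\le\frac{\{1-F(x)\}^2}{f(x)},\qquad A_-(x)=\int_{-\infty}^xF\le \frac{F(x)^2}{f(x)}.
$$

Hence $L/2\le\Psi(x)^2\le1/f(x)$, and (4) gives $f(\mu)\ge f(x)/2$. ∎

**Proof of Proposition 3.** Since $F(\mu)=p$, we have $J=(1-p)/a^2+p/b^2=1/(ab)$. Hence

$$
\mathcal R=\frac{Lf(\mu)}2,\qquad\mathcal E=\frac{vf(\mu)^2}{p(1-p)}=vf(\mu)^2(\gamma+\gamma^{-1})^2,
$$

and the bounds follow from (4).

For sharpness, fix $p\in(0,1)$ and let $\chi(x)=(x-p)^2e^{-\lambda(x-p)^2}$, with $\lambda$ so large that $\chi''>0$ outside $[0,1]$. For small $\delta>0$, the function $f=\mathbb I_{[0,1]}+\delta\chi''$ is a bounded density with mean $1/2$ and variance $1/12+2\delta\int\chi$.

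Its functions $A_\pm$ exceed those of the uniform distribution on $[0,1]$ by $\delta\chi$. Therefore $\Psi\ge2^{-1/2}$, with equality only at $p$, and $\Psi''(p)>0$. The pseudo-true value is regular, with $\mu=p$, $L=1$, quantile level $p$ and $f(\mu)=1+2\delta$. Letting $\delta\to0$ completes the proof. ∎

**Optimality conditions for smooth kernels.** The next two proofs share the following identities, valid for $\kappa>1$ and for the St member. Rescale the innovations so that $a+b=1$. Put $e=\epsilon_t-\mu$, and let $z$ be as in (1) with $x=\epsilon_t$. Define three positive measures by

$$
\mathrm E_+h=a^{-1}\mathrm E\{h(z);e>0\},\qquad \mathrm E_-h=b^{-1}\mathrm E\{h(z);e<0\},\qquad\bar{\mathrm E}=b\,\mathrm E_++a\,\mathrm E_-.
$$

They need not have mass one, and $\mathrm E=a\,\mathrm E_++b\,\mathrm E_-$.

The equations $\partial_aM=\partial_bM=\partial_\mu M=0$ read

$$
\mathrm E_+(z\rho')=\mathrm E_-(z\rho')=1,\qquad \mathrm E_+\rho'=\mathrm E_-\rho'=:\tau>0.\tag{A.4}
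$$

The same two values are then obtained under $\mathrm E$ and $\bar{\mathrm E}$. In particular, $\mathrm E\psi(e)=0$ and $\mathrm E\{e\psi(e)\}=1$. The Cauchy–Schwarz inequality gives $vJ\ge1$, and so

$$
\mathcal E\ge\mathcal R^2.\tag{A.5}
$$

From (2), $abH=\bar{\mathrm E}\rho''$ and $abJ=\bar{\mathrm E}(\rho'^2)$. Now move along the path $(\mu+x,\ a-\lambda x,\ b+\lambda x)$, on which $a+b$ is constant. At $x=0$, the first two derivatives of $z$ are $(\lambda z-1)/a$ and $2\lambda(\lambda z-1)/a^2$ if $e>0$. They are $(1-\lambda z)/b$ and $2\lambda(\lambda z-1)/b^2$ if $e<0$. No boundary term arises at $e=0$, because $\rho'(0)=0$. The second derivative of $M$ along the path is nonnegative, that is,

$$
\bar{\mathrm E}\rho''-2\lambda\,\bar{\mathrm E}(\rho'+z\rho'')+\lambda^2\,\bar{\mathrm E}(2z\rho'+z^2\rho'')\ge0\qquad\text{for all }\lambda.
$$

The coefficient of $\lambda^2$ is positive for our kernels, and therefore

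$$
abH\ \ge\ \frac{\{\bar{\mathrm E}(\rho'+z\rho'')\}^2}{\bar{\mathrm E}(2z\rho'+z^2\rho'')}.\tag{A.6}
$$

**Proof of Proposition 4.** For (a), we may assume by reflection that $a\ge b$, so that $b/a=\bar\gamma^{-2}$. By (A.4), the functions $z^\kappa$ and $z^{\kappa-1}$ have integrals $1$ and $\tau$ under each of the four measures. Hölder's inequality gives

$$
abJ=\bar{\mathrm E}z^{2\kappa-2}\le\tau^{2-\kappa},\qquad \mathrm E_\pm z\le\tau^{\kappa-1},\qquad \mathrm E_\pm z^2\ge\tau^{\kappa-2}.\tag{A.7}
$$

We bound $H$ in two ways. The first uses (A.6), and the second uses $\bar{\mathrm E}\ge(b/a)\mathrm E$ and Jensen's inequality:

$$
abH\ge\frac{\kappa^2\tau^2}{\kappa+1}\ge\frac{\tau^2}2,\qquad abH=(\kappa-1)\bar{\mathrm E}z^{\kappa-2}\ge(\kappa-1)\frac ba\,\tau^{(\kappa-2)/(\kappa-1)}.\tag{A.8}
$$

The geometric mean of these bounds, with weights $2-\kappa$ and $\kappa-1$, gives

$$
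abH\ge c_1\,\tau^{2-\kappa}(b/a)^{\kappa-1},\qquad c_1=\tfrac12\{2(\kappa-1)\}^{\kappa-1}>0.41.\tag{A.9}
$$

The numerical bound follows from $x\log x\ge-\exp(-1)$. Dividing by the first bound in (A.7) gives $\mathcal R\ge c_1(b/a)^{\kappa-1}$, which is the claim for $\mathcal R$.

If $\tau^\kappa\ge1/2$, the first bounds in (A.7) and (A.8) give $\mathcal R\ge\tau^\kappa/2\ge1/4$, and (A.5) gives $\mathcal E\ge1/16$.

Suppose instead that $\tau^\kappa<1/2$. By (A.7), $\mathrm Ee^2\ge(a^3+b^3)\tau^{\kappa-2}$ and $|\mathrm Ee|=|a^2\mathrm E_+z-b^2\mathrm E_-z|\le a^2\tau^{\kappa-1}$. Also $a^4\le a^3+b^3$, and $a^3+b^3=a^2-ab+b^2\ge3a^2/4$. Hence

$$
v\ge(a^3+b^3)\,\tau^{\kappa-2}(1-\tau^\kappa)\ge\tfrac38a^2\tau^{\kappa-2}.
$$

With (A.9), this gives

$$
\mathcal E=\frac v{ab}\,(abH)\,\mathcal R\ \ge\ \tfrac38c_1^2\,(b/a)^{2\kappa-3}\ \ge\ \tfrac1{16}\,\bar\gamma^{\,6-4\kappa},
$$

which proves (a).

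For (b), we return to the original scale. Put $K=2^\kappa$, and let $C_R\sim R^\kappa$ be the normalizing constant of the density. Write $\tilde A_\pm=rC_RA_\pm$ and $\tilde\Psi=\tilde A_+^{1/r}+\tilde A_-^{1/r}$, which has the same minimizers as $\Psi$. On $[-2,1]$,

$$
\tilde A_+(x)=(R-x)^r+(R^\kappa-1)(1-x)^r-(R^\kappa-K^r)(-x)_+^r.
$$

Factoring out $(R-x)^r$ shows that

$$
\tilde A_+(x)^{1/r}-R\ \to\ -x+\{(1-x)^r-(-x)_+^r\}/r,
$$

uniformly on this interval, together with the first two derivatives. On $[-2,0]$ we have $\tilde A_-^{1/r}=K(x+2)$. There $\tilde\Psi-R$ converges to a function $\Psi_\infty$ with

$$
\Psi_\infty'(x)=K-1-(1-x)^\kappa+(-x)^\kappa,\qquad\Psi_\infty''>0,\qquad \Psi_\infty'(-1)=0.
$$

For large $R$, therefore, $\tilde\Psi$ has a unique minimizer $\mu$ on $[-2,0]$, with $\tilde\Psi''(\mu)>0$ and $\mu\to-1$.

We check that this is the only global minimizer. The function $\tilde\Psi$ decreases on $(-\infty,-2]$ and increases on $[R,\infty)$. On $[0,\delta]$, with $0<\delta<1$,

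$$
\tilde\Psi-R\ \ge\ \tilde A_+(\delta)^{1/r}-R+2K\ \to\ 2K-\delta+(1-\delta)^r/r.
$$

As $\delta\to0$ this limit tends to $\Psi_\infty(0)$, so we can fix $\delta$ for which it exceeds $\Psi_\infty(-1)$. On $[\delta,R]$ we have $\tilde A_+^{1/r}\ge R-x$ and

$$
\tilde A_-(x)\ge x^r+(R^\kappa-1)\{x^r-(x-1)_+^r\}\ge x^r+(R^\kappa-1)\,\delta x^\kappa.
$$

For each $y>0$, the function $x\{(1+y/x)^{1/r}-1\}$ increases in $x$. Hence $\tilde\Psi-R\ge\delta(R^{\kappa/r}-1)\to\infty$ on $[\delta,R]$. The pseudo-true value is thus regular.

At $\mu$ we have $A_+\asymp R$ and $A_-\asymp R^{-\kappa}$. By (3), $\gamma^2=a/b\asymp R$, $a^\kappa\asymp R$ and $b^\kappa\asymp R^{1-\kappa}$. Direct integration gives

$$
\mathrm E(e^{\kappa-2};e>0)\asymp1,\qquad \mathrm E(e^{2\kappa-2};e>0)\asymp R^{\kappa-1},\qquad \mathrm E(|e|^j;e<0)\asymp R^{-\kappa}
$$

for $j=\kappa-2$ and $j=2\kappa-2$. Since $\psi(e)=e_+^{\kappa-1}/a^\kappa-(-e)_+^{\kappa-1}/b^\kappa$, it follows that $H\asymp R^{-1}$ and $J\asymp R^{\kappa-2}$.

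Finally, $\mathrm E\epsilon_t^2\asymp R^{3-\kappa}$ and $m^2=O(R^{4-2\kappa})$, so $v\asymp R^{3-\kappa}$. Thus $\mathcal R\asymp R^{1-\kappa}$ and $\mathcal E\asymp R^{3-2\kappa}$. ∎

**Proof of Proposition 5.** Put $k=\nu+1>3$, $y=1/z$ and $u=1/(1+z^2)=y^2/(1+y^2)$. Then

$$
\rho'=kzu,\qquad\rho'+z\rho''=2uy\cdot z\rho',\qquad 2z\rho'+z^2\rho''=(1+2u)\,z\rho'.
$$

We first show that $\tau^2\ge k/10$. Since $\nu$ can be decreased, $\partial_\nu M\le0$. The integral representation of the digamma function turns this into

$$
\mathrm E\log(1+z^2)\le2\,\partial_\nu\log g(0)=\int_0^\infty \exp(-\nu x)\{1+\tanh(x/2)\}\,dx\le\frac1\nu+\frac1{2\nu^2}.
$$

Consider the function

$$
G(y)=(1+y^2)\log(1+y^{-2})=1+\int_0^1\frac{1-x}{x+y^2}\,dx.
$$

It is convex, because $G''(y)/2=\log(1+y^{-2})+y^{-2}-2/(1+y^2)$ and each of the first two terms exceeds $1/(1+y^2)$. By (A.4), the weight $z\rho'$ turns $\mathrm E$ into a probability measure under which $y$ has mean $\tau$. Jensen's inequality gives $G(\tau)\le\mathrm E\{z\rho'G(y)\}=k\,\mathrm E\log(1+z^2)$. Hence

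$$
k\{G(\tau)-1\}\le\frac{(\nu+1)(3\nu+1)}{2\nu^2}\le\frac{21}8.
$$

If $\tau^2<k/10$, the left side would exceed

$$
\int_0^1\frac{1-x}{x/3+1/10}\,dx=3\{1.3\log(13/3)-1\}>2.7,
$$

which is a contradiction.

Next let $\langle h\rangle=\bar{\mathrm E}(z\rho'h)$. By (A.4) this is also a probability average, with $\langle y\rangle=\tau$, and $abJ=k\langle u\rangle$. Put $N=\langle uy\rangle$. Since $u$ increases with $y$, their covariance is nonnegative, so $\langle u\rangle\le N/\tau$. Inequality (A.6) gives

$$
\mathcal R\ge\frac{4N^2}{k\langle u\rangle(1+2\langle u\rangle)}\ge\frac{4\tau^2}{k\,(2+\tau/N)}.
$$

The identity $25y^3-(13y-4)(1+y^2)=(2y-1)^2(3y+4)$ shows that $uy\ge(13y-4)/25$. Since $\tau^2\ge0.3$, it follows that $N/\tau\ge(13-4/\tau)/25>5/22$. Therefore $\mathcal R\ge\frac4{10}\cdot\frac5{32}=\frac1{16}$, and (A.5) gives $\mathcal E\ge1/256$. ∎

## References

Arellano-Valle, R. B., Gómez, H. W. and Quintana, F. A. (2005). Statistical inference for a general class of asymmetric distributions. *Journal of Statistical Planning and Inference* 128, 427–443.

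Bera, A. K., Galvao, A. F., Montes-Rojas, G. V. and Park, S. Y. (2016). Asymmetric Laplace regression: maximum likelihood, maximum entropy and quantile regression. *Journal of Econometric Methods* 5, 79–101.

Brockwell, P. J. and Davis, R. A. (1991). *Time Series: Theory and Methods*, 2nd ed. Springer.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics* 29, 972–994.

Dearborn, K. and Frongillo, R. (2020). On the indirect elicitability of the mode and modal interval. *Annals of the Institute of Statistical Mathematics* 72, 1095–1108.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Fernández, C. and Steel, M. F. J. (1998). On Bayesian modeling of fat tails and skewness. *Journal of the American Statistical Association* 93, 359–371.

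Galarza, C. E., Mercado Londoño, S. L. and Lachos, V. H. (2026). Parametric Modal SARIMA models with skewed distributions. arXiv:2611.17507.

Hallin, M. (1994). On the Pitman non-admissibility of correlogram-based methods. *Journal of Time Series Analysis* 15, 607–611.

Heinrich, C. (2014). The mode functional is not elicitable. *Biometrika* 101, 245–251.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics* 27, 324–335.

Kotz, S., Kozubowski, T. J. and Podgórski, K. (2002). Maximum likelihood estimation of asymmetric Laplace parameters. *Annals of the Institute of Statistical Mathematics* 54, 816–826.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* 20, 326–350.

Pollard, D. (1985). New ways to prove central limit theorems. *Econometric Theory* 1, 295–313.

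Rossell, D. and Rubio, F. J. (2018). Tractable Bayesian variable selection: beyond normality. *Journal of the American Statistical Association* 113, 1742–1758.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Annals of Statistics* 36, 1108–1126.
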